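# Segmenting Time Series of Nearly Linear Dimension via Self-Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The segmentation method of Zhao, Jiang and Shao divides a $d$-dimensional contrast by an inconsistent $d\times d$ self-normalizer, and its theory keeps $d$ fixed. We derive the joint limit of their statistic over symmetric local windows when $n^\eta\le d\le n^{1-\eta}$, for any $\eta>0$. The noise may be nonlinear and non-Gaussian, with an arbitrary positive definite long-run covariance. We assume stationarity, geometrically decaying dependence, and bounded moments of every order for standardized projections. The law of the noise then matters only through a centering constant shared by windows of equal length. Dividing the scan by its own minimum removes this constant. The result is an affine invariant test with a pivotal limit and no long-run covariance bandwidth. For a fixed number of mean changes, separated by at least five half-windows, the associated segmentation detects changes of Mahalanobis size $\kappa$ when $n\kappa^2/\sqrt d\to\infty$. It locates them within $O_p\{\kappa^{-2}+d/(n\kappa^4)\}$. For $\kappa\le1$, neither rate can be improved, even under independent Gaussian noise with known covariance.

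*Keywords*: Affine invariance; Change-point detection; High dimension; Long-run variance; Random matrix; Temporal dependence

## 1 Introduction

The natural size of a shift $\delta$ in the mean of a vector time series is $\kappa=(\delta^\top\Sigma^{-1}\delta)^{1/2}$, where $\Sigma$ is the long-run covariance. Estimating $\Sigma$ requires a bandwidth, which is hard to choose when the mean may have changed. Self-normalization (SN) avoids this choice by using a random matrix built from partial sums (Kiefer et al., 2000; Lobato, 2001; Shao, 2010). Shao and Zhang (2010) applied the idea to change-point testing. Zhao, Jiang and Shao (2022), hereafter ZJS, turned it into a segmentation method by scanning over local windows.

The theory of ZJS is for a fixed dimension $d$, and their simulations suggest that this restriction matters. In their model (M2), the number of changes is overestimated in 44 of 1000 runs when $d=1$, and in 691 runs when $d=10$.

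Existing methods for larger dimensions usually give up the matrix normalization. Wang et al. (2022) and Wang et al. (2026) use Euclidean quadratic forms, whose calibration and power depend on the spectrum of $\Sigma$. Zhang and Shao (2024) split the sample and reduce the problem to one dimension. Methods that keep a matrix normalization restrict the dependence or the dimension. The analyses of Hotelling's statistic by Bai and Saranadasa (1996) and Pan and Zhou (2011) concern independent data; see Li (2026) for random matrix theory of scans in multivariate regression. Gupta and Seo (2023) treat Wald tests with martingale difference scores and a dimension well below $\sqrt n$. The time series coupling of Mies and Steland (2023) is informative for dense vectors up to about $d=n^{1/4}$.

In this paper, we keep the statistic of ZJS and allow $n^\eta\le d\le n^{1-\eta}$. Under Assumption 2.1 below, which imposes no structure on $\Sigma$ and no independence between coordinates, we prove three results.

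1. After centering, the statistics on symmetric windows converge jointly to an explicit Gaussian field that does not depend on the noise.
2. The centering depends on the length of a window but not on its position. A second self-normalization, across the scan, therefore gives a test of asymptotically exact level.
3. For a fixed number of well-separated mean changes, the resulting segmentation attains the detection and localization rates of the Gaussian problem with known $\Sigma$.

The exponent in the upper bound on $d$ cannot reach one with $d\ge n-1$, where every affine invariant test is trivial.

The proof starts from the observation that the SN statistic is the smallest Dirichlet energy of a weight function that annihilates all $d$ coordinate series. We show that the optimal weights are spread evenly over time, so that each innovation has a small and nearly linear effect on the statistic. The tools are the saddle-point stability argument of Brezzi (1974), self-consistent resolvent equations in the spirit of Ajanki et al. (2019), and a variant of the resampling identity of Chatterjee (2008).

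Section 2 presents the test and the limit theorem, Section 3 treats segmentation, and Section 4 concludes. All proofs are in the supplement.

We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ denote operator, Frobenius and $L^p$ norms. Weak convergence in the uniform norm is denoted by $\Rightarrow$.

## 2 Change-point Testing in Growing Dimension

### 2.1 A twice self-normalized scan

We observe $Y_t=\theta_t+X_t\in\mathbb R^d$, $t=1,\dots,n$. The deterministic mean $\theta_t$ changes after times $0<k_1<\dots<k_{m_o}<n$, where $m_o\ge0$ is fixed. Put $k_0=0$, $k_{m_o+1}=n$ and
$$\delta_i=\theta_{k_i+1}-\theta_{k_i},\qquad \kappa_i=|\Sigma^{-1/2}\delta_i|.$$

Fix $\epsilon\in(0,1/2)$ and let $h=\lfloor n\epsilon\rfloor$. A *window* $w$ is the union of two disjoint intervals $w_1,w_2\subset\{1,\dots,n\}$, its left and right *sides*, with a common length $\ell\ge h$. Let $N=2\ell$ and $c=(\mathbf 1_{w_1}-\mathbf 1_{w_2})/(2\sqrt N)$. Writing $\bar Y_i$ for the average over $w_i$, define
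$$D_w=\sum_tc_tY_t,\qquad V_w=\frac1{N^2}\sum_{i=1}^2\sum_{k\in w_i}\Big\{\sum_{t\in w_i,\,t\le k}(Y_t-\bar Y_i)\Big\}^{\otimes2},\qquad T_w=D_w^\top V_w^{-1}D_w,$$
where $v^{\otimes2}=vv^\top$. Set $T_w=\infty$ if $V_w$ is singular.

When the sides are $(k-\ell,k]$ and $(k,k+\ell]$, we write $T_n(k,\ell)$. This is the statistic $T_n^*(k-\ell+1,k,k+\ell)$ of ZJS for the mean. Our scan statistic is
$$S_n(k)=\sqrt d\left\{\frac{T_n(k,h)}{\min_{h\le j\le n-h}T_n(j,h)}-1\right\},\qquad h\le k\le n-h,$$
with $S_n(k)=0$ if the ratio is undefined. It is unchanged by invertible affine transformations of the data.

### 2.2 Assumptions and theoretical results

**Assumption 2.1.** We have $X_t=g_n(\omega_t,\omega_{t-1},\dots)$ for i.i.d. $\omega_t$, with $\mathbb EX_t=0$ and $\Sigma=\sum_j\mathrm{Cov}(X_0,X_j)$ positive definite. There are constants $C_p$ and $\rho<1$, independent of $n$, such that for all unit vectors $v$, all $p\ge2$ and all $j\ge0$,
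$$\|v^\top\Sigma^{-1/2}X_0\|_p\le C_p,\qquad \big\|v^\top\Sigma^{-1/2}\{X_0-\mathbb E(X_0\mid\omega_{-j},\dots,\omega_0)\}\big\|_2\le C_2\rho^j.$$

**Assumption 2.2.** For some $\eta>0$, $n^\eta\le d\le n^{1-\eta}$.

Assumption 2.1 involves only one-dimensional projections. It is preserved by every invertible linear map, so $\Sigma$ may be arbitrarily ill-conditioned. For example, it holds for $X_t=\sum_j\Psi_j\omega_{t-j}$ if $\|\Psi_j\|\le C\rho^j$, $\|(\sum_j\Psi_j)^{-1}\|\le C$, and $\omega_t$ is centered and isotropic with uniformly bounded moments of projections. The coordinates of $\omega_t$ may be dependent.

For $\epsilon\le y\le x\le1-y$, let $H_{x,y}=(2y)^{-1/2}(\mathbf 1_{(x-y,x]}-\mathbf 1_{(x,x+y]})$. Let $\mathcal Z$ be the continuous centered Gaussian field with
$$\mathrm{Cov}\{\mathcal Z(x,y),\mathcal Z(x',y')\}=2\Big(\int H_{x,y}H_{x',y'}\Big)^2\Big(1+\frac{|I\cap I'|}{|I\cup I'|}\Big),\tag{1}$$
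where $I$ and $I'$ are the supports of the two functions. Its existence is part of the following theorem.

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold and $m_o=0$.*

*(i) There are constants $\mu_{n,\ell}$ with $\max_\ell|\mu_{n,\ell}-1|\to0$ such that*
$$\sqrt d\,\big\{d^{-2}T_n(\lfloor nx\rfloor,\lfloor ny\rfloor)-\mu_{n,\lfloor ny\rfloor}\big\}\Rightarrow\mathcal Z(x,y).$$

*(ii) The statistic $\max_kS_n(k)$ converges in distribution to*
$$\mathcal G_\epsilon=\max_x\mathcal Z(x,\epsilon)-\min_x\mathcal Z(x,\epsilon),$$
*which has a continuous distribution function.*

The process $\mathcal Z(\cdot,\epsilon)$ is stationary. At lag $z\epsilon$, its covariance is $2(2-3z)^2/(2+z)$ for $z\le1$, is $2(2-z)^2/(2+z)$ for $1\le z\le2$, and vanishes beyond. One table of critical values therefore serves all dimensions allowed by Assumption 2.2.

**Remark 1** (The centering). The constants $\mu_{n,\ell}$ depend on the law of the noise. We do not claim that they equal $1+o(d^{-1/2})$, and the test never needs their values. This is where the local windows of ZJS are useful: the scan supplies many statistics with the same unknown centering.

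**Proposition 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold and $n\kappa_i^2=O(\sqrt d)$ for all $i$. Let $\Delta_w=\sum_tc_t\theta_t$. Then, uniformly in $w$,*
$$d^{-3/2}\{T_w(Y)-T_w(X)\}=4d^{-1/2}\Delta_w^\top\Sigma^{-1}\Delta_w+o_p(1).$$

Together with Theorem 2.1, this determines the local power. Under Gaussian white noise, the infeasible statistic $(4D_w^\top\Sigma^{-1}D_w-d)/\sqrt d$ has the same drift, and its limiting covariance is (1) without the last factor. On a given window, SN thus doubles the variance. The inflation of the self-normalizer by off-center changes, which ZJS identify as the main obstacle in fixed dimension, has no effect at this signal strength.

## 3 Multiple Change-point Estimation

### 3.1 The segmentation algorithm

The algorithm first reports disjoint significant windows, in the spirit of Fryzlewicz (2024). It then locates each change by projection, as in Wang and Samworth (2018). The self-normalizer supplies the direction.

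**Algorithm 1.** The inputs are the data, $h$, and a threshold $K_n$.

1. Move through $k=h,\dots,n-h$. Accept $k$ if $S_n(k)>K_n$ and $k$ is at least $2h$ away from every point already accepted. Call the accepted points $\hat k_1<\dots<\hat k_{\hat m}$.
2. For each $\hat k_i$, put $k^\circ=h\lfloor\hat k_i/h\rfloor$. Let $w$ have sides $(k^\circ-3h,k^\circ-2h]$ and $(k^\circ+3h,k^\circ+4h]$, and set $W_t=D_w^\top V_w^{-1}Y_t$.
3. Put $I=(k^\circ-h,k^\circ+2h]$. Let $\bar W$ be the average of $W_t$ over the $\lfloor h/2\rfloor$ times preceding $I$ and the $\lfloor h/2\rfloor$ times following it. Return
$$\tilde k_i=\arg\max_{k\in I}\sum_{t\in I,\,t\le k}(W_t-\bar W).$$

If Step 2 is undefined, set $\tilde k_i=\hat k_i$.

### 3.2 Theoretical results

Let $\mathcal A_n$ be the event that every $k$ with $S_n(k)>K_n$ lies at distance less than $h$ from a change-point. On $\mathcal A_n$, the accepted points correspond to distinct changes, so $\hat m\le m_o$.

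**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) If $K_n$ is the $1-\alpha$ quantile of $\mathcal G_\epsilon$, then $\liminf\mathbb P(\mathcal A_n)\ge1-\alpha$, whatever the sizes and locations of the changes. If $K_n\to\infty$, then $\mathbb P(\mathcal A_n)\to1$.*

*(ii) Suppose also that $k_{i+1}-k_i\ge5h$ for $0\le i\le m_o$, and that $1+K_n=o(n\min_i\kappa_i^2/\sqrt d)$ with $K_n\ge0$. Then $\mathbb P(\mathcal A_n,\ \hat m\ne m_o)\to0$, and for each $i$,*
$$|\tilde k_i-k_i|\,\mathbf 1\{\mathcal A_n,\ \hat m=m_o\}=O_p\Big(\frac1{\kappa_i^2}+\frac d{n\kappa_i^4}\Big).$$

The next result shows that these rates are optimal. The detection boundary is known (see Enikeeva and Harchaoui, 2019), and the rate $d/(n\kappa^4)$ appears in Wang and Shao (2023). We include a short proof for completeness.

**Proposition 3.1.** *Let $X_t$ be i.i.d. $N(0,I_d)$ with $d\to\infty$, and let $\kappa=\kappa_n\le1$. Let $\mathcal P$ contain the models with one change, located in $[0.49n,0.51n]$, of size between $\kappa/2$ and $2\kappa$.*

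*(i) If $n\kappa^2=o(\sqrt d)$, every test of asymptotic level $\alpha$ has worst-case power at most $\alpha+o(1)$ over $\mathcal P$.*

*(ii) If $n\kappa^2/\sqrt d\to\infty$, then for large $n$ every estimator $\hat k$ satisfies*
$$\sup_{\mathcal P}\mathbb P\big[|\hat k-k_1|\ge\{\kappa^{-2}+d/(n\kappa^4)\}/4\big]\ge1/40.$$

**Remark 2** (The range of dimensions). If $d\ge n-1$, then $n$ nondegenerate Gaussian observations are almost surely affinely independent. Any two such configurations are affinely equivalent. Every affine invariant test then has power equal to its level.

## 4 Conclusion

Matrix self-normalization remains usable for segmentation up to dimension $n^{1-\eta}$ once the scan is normalized by its own minimum. Under our assumptions, not knowing the dependence or the long-run covariance costs only constant factors in detection and localization.

The results are asymptotic, and we have not studied finite samples. The proofs do not cover dimensions growing more slowly than every power of $n$, dimensions proportional to $n$, nonlinear functionals such as quantiles, or noise whose law changes with the mean.

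---

# Supplementary Material

Section S.1 rewrites the statistic and states three lemmas. Section S.2 deduces the main results, and Section S.3 proves the lemmas.

## S.1 Preliminaries

### S.1.1 Conventions and standard inequalities

By affine invariance we take $\Sigma=I_d$. Put
$$a=\sqrt{d/n},\qquad \chi=a+d^{-1/2},\qquad m=\lceil\log^2n\rceil.$$
Then $n^{-1/4}\le\chi\le2n^{-\eta/2}$.

We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le L\zeta$ for a random variable $L$ with $\|L\|_p\le C_{p,\nu}n^\nu$ for all $p\ge1$ and $\nu>0$. The constants are uniform in windows, times and other deterministic parameters. This relation is stable under products, multiplication by $m$, and maxima over polynomially many indices. An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$.

Replace $X_t$ by $\mathbb E(X_t\mid\omega_{t-m},\dots,\omega_t)$. Assumption 2.1 gives $\|\mathrm{Cov}(X_0,X_j)\|\le C\rho^{|j|}$. Hence the replacement changes the data, in $L^2$, and the long-run covariance by $O(n^{-A})$ for every $A$. After standardizing again, we may work with an $m$-dependent series whose long-run covariance is $I_d$. We return to the original series at the end of Section S.1.3.

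Let $X$ be the matrix with rows $X_t^\top$, and put $x_t=X_t/\sqrt d$ and $\tilde X=X/\sqrt d$. Then $|x_t|\prec1$, and $x_t^\top v\prec d^{-1/2}|v|$ whenever $v$ is independent of $x_t$.

We use three standard facts.

**(a) A moment inequality.** Let $\Phi$ be a function of independent variables, and let $\Phi^{(j)}$ not depend on the $j$th one. For $p\ge2$,
$$\|\Phi-\mathbb E\Phi\|_p\le C_p\Big\|\Big\{\sum_j(\Phi-\Phi^{(j)})^2\Big\}^{1/2}\Big\|_p.\tag{S.1}$$
Indeed, $\Phi$ and $\Phi-\Phi^{(j)}$ have the same $j$th martingale difference. Apply the square function inequality of Burkholder (1973), and then the boundedness of $(\xi_j)\mapsto(\mathbb E[\xi_j\mid\mathcal F_j])$ on $L^p(\ell^2)$ for a filtration $(\mathcal F_j)$ (Stein, 1970).

**(b) A covariance identity.** Form $\omega^\beta$ by keeping each $\omega_j$ with probability $\beta$ and otherwise replacing it by an independent copy. Let $\mathsf D_j\Phi$ be $\Phi$ minus its average over $\omega_j$. Let $\mathbb E_j$ denote expectation when coordinate $j$ is surely kept. For functions of finitely many coordinates,
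$$\frac{\mathrm d}{\mathrm d\beta}\mathbb E\{\Phi(\omega)F(\omega^\beta)\}=\sum_j\mathbb E_j\{\mathsf D_j\Phi(\omega)\,\mathsf D_jF(\omega^\beta)\}.\tag{S.2}$$
This holds because the expectation is affine in each separate keeping probability. Integrating over $\beta\in[0,1]$ gives $\mathrm{Cov}(\Phi,F)$.

**(c) Matrix inequalities** (Tropp, 2012). Let $Z_i$ be independent matrices of size at most $n\times n$, with $\|Z_i\|\le L$. If they are centered, then
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge x\Big)\le2n\exp\{-x^2/(2\sigma^2+2Lx/3)\},$$
where $\sigma^2=\|\sum\mathbb EZ_iZ_i^\top\|\vee\|\sum\mathbb EZ_i^\top Z_i\|$. If instead they are positive semidefinite and $\mu=\lambda_{\min}(\sum\mathbb EZ_i)$, then $\mathbb P\{\lambda_{\min}(\sum Z_i)\le\mu/2\}\le ne^{-\mu/(8L)}$.

Let $X^\beta$ be the series generated by $\omega^\beta$, and define
$$\Sigma_\beta=\sum_s\mathbb E\{X_0(X_s^\beta)^\top\},\qquad \varsigma_\beta=d^{-1}\operatorname{tr}\Sigma_\beta^2.$$
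Exchangeability of $(X,X^\beta)$ makes $\Sigma_\beta$ symmetric, and Cauchy–Schwarz gives $\|\Sigma_\beta\|\le1$. Also $\varsigma_0=0$ and $\varsigma_1=1$. With $\xi_j=\sum_{s=j}^{j+m}\mathsf D_jX_s$, identity (S.2) and stationarity give
$$\dot\Sigma_\beta=\mathbb E_j\{\xi_j(\omega)\xi_j(\omega^\beta)^\top\},\qquad \|\dot\Sigma_\beta\|\prec1,\tag{S.3}$$
where a dot denotes differentiation in $\beta$.

### S.1.2 A saddle-point representation

Fix a window $w$ and put $b=N/d\asymp a^{-2}$. Vectors $r\in\mathbb R^w$ are extended by zero outside $w$. Let $\nabla r$ collect the consecutive differences within each side, and let $K=\nabla^\top\nabla$. Let the two columns of $Q$ be the normalized indicators of the sides.

On one side, the quadratic form of the pseudoinverse $K^+$ is the sum of squares of the centered partial sums. Hence, for the noise alone,
$$dV_w=\tilde X^\top(b^2K)^+\tilde X.$$

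Let $\mathcal H$ be the Hilbert space of triples $z=(r,u,\lambda)\in\mathbb R^w\times\mathbb R^d\times\mathbb R^2$, with
$$\|z\|^2=|r|^2+b^2|\nabla r|^2+|u|^2+|\lambda|^2.$$
We regard each factor as a subspace of $\mathcal H$. Define $e_t\in\mathcal H$ by $\langle e_t,z\rangle=r_t$. Averaging over $\lceil b\rceil$ points of a side gives $|r_t|\le b^{-1/2}|r|+\lceil b\rceil^{1/2}|\nabla r|$. Thus
$$\|e_t\|\le Ca,\qquad \sum_t\langle e_t,z\rangle^2\le\|z\|^2,\qquad {\sum_t}'\langle e_{t+1}-e_t,z\rangle^2\le b^{-2}\|z\|^2,\tag{S.4}$$
where $\sum'$ omits the steps across the ends of the sides. We call $t$ a *boundary time* if it is within $2m+1$ of such an end. There are $O(m)$ boundary times.

With $\iota=n^{-10}$, define the self-adjoint operator $\mathcal L=\mathcal L_0+\mathcal B$ by
$$\langle z,\mathcal L_0z\rangle=b^2|\nabla r|^2+2r^\top Q\lambda-\iota|u|^2,\qquad \mathcal B=\sum_t\mathcal B_t,\qquad \mathcal B_t=e_tx_t^*+x_te_t^*.$$
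Put
$$R=\mathcal L^{-1},\qquad f=(0,0,Q^\top c),\qquad y=Rf=(r,u,\lambda).$$
The equation $\mathcal Ly=f$ reads
$$b^2Kr+\tilde Xu+Q\lambda=0\ \text{ on }w,\qquad \tilde X^\top r=\iota u,\qquad Q^\top r=Q^\top c.\tag{S.5}$$
Let $G=(dV_w+\iota I)^{-1}$. Eliminating $r$ shows that the $\mathbb R^d$ block of $R$ is $R^{uu}=-G$, that $u=G\tilde X^\top c$, and that
$$\tau_w:=-\langle f,Rf\rangle=c^\top\tilde XG\tilde X^\top c.$$
For $\iota=0$, this is $T_w/d^2$. It is then also the minimum of $b^2|\nabla r|^2$ subject to $X^\top r=0$ and $Q^\top r=Q^\top c$.

The deterministic approximation to $R$ will be the inverse $M$ of the operator with quadratic form
$$b^2|\nabla r|^2+4|r|^2+2r^\top Q\lambda-|u|^2/4.$$
Splitting $r$ into its side averages and the remainder gives $\|M\|\le C$. The operator $M$ does not couple $u$ to the other components, and
$$M^{uu}=-4I,\qquad Mf=(c,0,-4Q^\top c),\qquad \langle e_s,Me_t\rangle=B_{st},\tag{S.6}$$
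where $B=(b^2K+4)^{-1}-QQ^\top/4$. In particular, $-\langle f,Mf\rangle=4|c|^2=1$.

### S.1.3 Three lemmas

**Lemma S.1** (Stability). *We have $\|R\|\prec1$, also after any given $O(m)$ rows of $X$ are set to zero. Moreover, $\|\mathcal B_t\|\prec a$ and $\|\sum_t\mathcal B_t^2\|\prec1$.*

Let $N_j=\{s:|s-j|\le2m\}$ and $\mathcal B_{N_j}=\sum_{s\in N_j}\mathcal B_s$. A superscript $(j)$ means that the rows in $N_j$ have been set to zero. Such quantities are independent of $\omega_{j-2m},\dots,\omega_{j+m}$, and hence of the rows within distance $m$ of $j$.

Put $\psi_j(z)=\sum_{s\in N_j}\|\mathcal B_sz\|$. By Lemma S.1, for any random $z$,
$$\psi_j(z)\prec a\|z\|,\qquad \sum_j\psi_j(z)^2\prec\|z\|^2.\tag{S.7}$$
The identity $R^{(j)}-R=R^{(j)}\mathcal B_{N_j}R$ gives $\|R^{(j)}-R\|\prec a$. For $z=Rg$ with $g$ a deterministic unit vector, it also gives
$$\|z^{(j)}-z\|\prec\psi_j(z),\qquad \langle x_j,z\rangle\prec d^{-1/2}+\psi_j(z).\tag{S.8}$$
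The second bound uses the independence of $x_j$ and $z^{(j)}$.

Primes will denote quantities computed from the series $X^\beta$ on a second window $w'$. Put $\Omega=|w\cap w'|/(N+N')\le1/2$.

**Lemma S.2** (Deterministic approximation).

*(i) For deterministic unit vectors $g_1,g_2$, we have $\langle g_1,(R-M)g_2\rangle\prec\chi$.*

*(ii) For a deterministic $d\times d$ matrix $S$ with $\|S\|\prec1$,*
$$r^\top r'=\frac{c^\top c'}{1-\Omega\varsigma_\beta}+O_\prec(\chi),\qquad u^\top Su'=\frac{16\operatorname{tr}(\Sigma_\beta S)}d\cdot\frac{c^\top c'}{1-\Omega\varsigma_\beta}+O_\prec(\chi).$$

*(iii) We have $|u|^2=8+O_\prec(\chi)$, and $|Gv|^2=32+O_\prec(\chi)$ for deterministic unit $v$.*

**Lemma S.3** (Delocalization). *For all $t$ and all deterministic unit $v\in\mathbb R^d$,*
$$r_t\prec n^{-1/2},\qquad \psi_t(y)\prec n^{-1/2},\qquad x_t^\top u\prec d^{-1/2},\qquad v^\top u\prec d^{-1/2}.$$
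*If $t$ is not a boundary time and $s\in N_t$, then $r_s-r_t\prec an^{-1/2}$.*

Undoing the truncation and setting $\iota=0$ changes every $\mathcal L$ by $O(n^{-10})$, with probability tending to one. By Lemma S.1, every $V_w$ is then invertible and every $R$ changes by at most $n^{-5}$. The conclusions for $\tau_w$, $u$ and $G$ therefore transfer to the original statistic.

## S.2 Proofs of the Main Results

### S.2.1 Proof of Theorem 2.1

Put $F_w=\sqrt d(\tau_w-\mathbb E\tau_w)$. For adjacent sides, stationarity shows that $\mu_{n,\ell}:=\mathbb E\tau_w$ depends only on $\ell$. Lemma S.2(i) gives $\mu_{n,\ell}=1+O_\prec(\chi)$.

**Step 1: the effect of one innovation.** By the resolvent identity, (S.8) and Lemma S.3,
$$\tau_w-\tau_w^{(j)}=\langle y^{(j)},\mathcal B_{N_j}y\rangle=\langle y^{(j)},\mathcal B_{N_j}y^{(j)}\rangle+O_\prec(n^{-1}).$$
With $F_w^{(j)}=\sqrt d(\tau_w^{(j)}-\mathbb E\tau_w)$, this yields
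$$F_w-F_w^{(j)}=2\sum_{s\in N_j}r_s^{(j)}X_s^\top u^{(j)}+O_\prec(an^{-1/2})\prec n^{-1/2}.$$
Applying $\mathsf D_j$ removes $F_w^{(j)}$ and all terms with $s\notin[j,j+m]$. Thus $\mathsf D_jF_w\prec n^{-1/2}$ for every $j$. Since $r_s^{(j)}-r_s\prec an^{-1/2}$, the last part of Lemma S.3 gives, except at boundary times,
$$\mathsf D_jF_w=2r_j^{(j)}\xi_j^\top u^{(j)}+O_\prec(an^{-1/2}).\tag{S.9}$$

**Step 2: an approximate Stein identity.** Let $F=\sum_iA_iF_{w_i}$ have a fixed number of terms, with $A=1+\sum_i|A_i|=O(\chi^{-1/4})$. Let $\varphi$ satisfy $|\varphi'(x)|+|\varphi''(x)|\le C(1+|x|)^{2p-2}$ for an integer $p\ge1$. We claim that, uniformly,
$$\mathbb E\{F\varphi(F)\}=\sigma^2\,\mathbb E\varphi'(F)+o(1)\big(1+\|F\|_{2p}^{2p-2}\big),\tag{S.10}$$
where
$$\sigma^2=\sum_{i,l}A_iA_l\,\Gamma(w_i,w_l),\qquad \Gamma(w,w')=\frac{32(c^\top c')^2}{1-\Omega}.$$

Apply (S.2) with $\Phi=\varphi(F)$. Under $\mathbb E_j$, both sequences keep their marginal law, so Hölder's inequality applies to all previous bounds. In listing errors, we omit the factor $1+\|F\|_{2p}^{2p-2}$.

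Taylor expansion at $F^{(j)}$ replaces $\mathsf D_j\varphi(F)$ by $\varphi'(F^{(j)})\mathsf D_jF$, with total error $O_\prec(A^3n^{-1/2})$. Inserting (S.9) costs $O_\prec(A^2a)$, including the boundary times.

The pair $\{\xi_j(\omega),\xi_j(\omega^\beta)\}$ is independent of all quantities with superscript $(j)$. By (S.3), a pair of windows therefore contributes
$$4\int_0^1\sum_j\mathbb E\big[\varphi'(F^{(j)})\,r_j^{(j)}r_j'^{(j)}\,(u^{(j)})^\top\dot\Sigma_\beta u'^{(j)}\big]\,\mathrm d\beta.$$
Removing the superscripts produces errors of the same two orders. The integrand becomes $\mathbb E[\varphi'(F)(r^\top r')(u^\top\dot\Sigma_\beta u')]$.

Now use Lemma S.2(ii) and $\dot\varsigma_\beta=2d^{-1}\operatorname{tr}(\Sigma_\beta\dot\Sigma_\beta)$. With a further total error $O_\prec(A^2\chi)$, the contribution is
$$32(c^\top c')^2\,\mathbb E\varphi'(F)\int_0^1\frac{\dot\varsigma_\beta}{(1-\Omega\varsigma_\beta)^2}\,\mathrm d\beta=\Gamma(w,w')\,\mathbb E\varphi'(F).$$
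All errors are bounded by a negative power of $n$. This proves (S.10).

**Step 3: convergence.** Take fixed $A_i$ and $\varphi(x)=e^{\mathrm itx}$. By (S.10), the characteristic function $\phi$ of $F$ satisfies $\phi'(t)=-\sigma^2t\phi(t)+o(1)$, locally uniformly. Since $\Gamma$ converges to (1), the finite-dimensional distributions converge.

For tightness, let $D(w,w')$ be the largest distance between corresponding endpoints, divided by $n$. The explicit formula gives
$$\big|\Gamma(w,w)+\Gamma(w',w')-2\Gamma(w,w')\big|\le CD(w,w').$$
Apply (S.10) with $\varphi(x)=x^{2p-1}$ and $F=(F_w-F_{w'})/\{D(w,w')^{1/2}+\chi^{1/4}\}$. Then $|\sigma^2|\le C$, so $\|F\|_{2p}^{2p}\le C_p(1+\|F\|_{2p}^{2p-2})$. Hence
$$\|F_w-F_{w'}\|_{2p}\le C_p\{D(w,w')^{1/2}+\chi^{1/4}\}.$$

On a grid of mesh $\chi^{1/2}$, this is Kolmogorov's chaining condition. A union bound shows that the largest difference between a window and its nearest grid window is $O_p(n^{1/p}\chi^{1/4})$. This tends to zero for large $p$, which proves (i).

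The convergence in (ii) follows from (i), because $\mu_{n,h}\to1$ does not depend on $k$. The supremum of a bounded Gaussian process can have an atom only at the left end of its support (Tsirelson, 1975). For the nondegenerate Gaussian seminorm $\mathcal G_\epsilon$, that end is $0$, and it has probability zero. ∎

### S.2.2 Proof of Proposition 2.1

Subtract $\theta_1$ from the data. The signal then adds $H=\sum_i(g_iv_i^*+v_ig_i^*)$ to $\mathcal L$, where
$$g_i=n^{-1/2}\sum_{t>k_i}e_t,\qquad v_i=\sqrt{n/d}\,\delta_i.$$
Here $\|g_i\|\le1$ and $|v_i|=O(d^{-1/4})$. With probability tending to one, a Neumann expansion gives
$$\tau_w(Y)-\tau_w(X)=\langle y,Hy\rangle-\langle Hy,RHy\rangle+O_\prec(d^{-3/4}).$$
Lemma S.3 gives $v_i^\top u\prec d^{-3/4}$, so the first term is $O_\prec(d^{-3/4})$. Lemma S.2(i) and (S.6) give $Hy=\Delta_w/\sqrt d+O_\prec(\chi d^{-1/4})$. Applying Lemma S.2(i) again,
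$$-\langle Hy,RHy\rangle=4|\Delta_w|^2/d+O_\prec(\chi d^{-1/2}).\qquad∎$$

### S.2.3 Proof of Theorem 3.1

**Part (i).** We first show that no signal can appreciably lower the statistic. Let the columns of $U$ be an orthonormal basis for the span of the $\delta_i$. In the variational formula $T_w=\sup_v(2v^\top D_w-v^\top V_wv)$, directions with $U^\top v=0$ do not see the signal. Therefore
$$\tau_w(Y)\ge\sup_{U^\top v=0}\{2v^\top\tilde X^\top c-v^\top G^{-1}v\}=\tau_w(X)-(U^\top u)^\top(U^\top GU)^{-1}U^\top u.$$
Lemmas S.2 and S.3 give $U^\top GU=4I+O_\prec(\chi)$ and $|U^\top u|\prec d^{-1/2}$. Thus $\tau_w(Y)\ge\tau_w(X)-o_p(d^{-1/2})$, uniformly in $w$.

On a window containing no change, $\tau_w(Y)=\tau_w(X)$. The maximum of $S_n(k)$ over such windows is therefore at most the maximum computed from the noise alone, plus $o_p(1)$. Theorem 2.1(ii) proves (i).

**Part (ii), detection.** Let $w$ be a deterministic window with sides of length $h$, lying in the segments just before and just after $k_i$. The signal leaves $V_w$ unchanged. It adds $v=-\sqrt{h/(8d)}\,\delta_i$ to $\tilde X^\top c$, and $|v|\gg d^{-1/4}$. By the lemmas,
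$$v^\top u=o_p(|v|^2),\qquad v^\top Gv=\{4+o_p(1)\}|v|^2,\qquad |u+Gv|\le C(1+|v|),\tag{S.11}$$
the last with probability tending to one. Hence $\tau_w(Y)=\tau_w(X)+\{1+o_p(1)\}h\kappa_i^2/(2d)$.

Apply this to the window centered at $k_i$. The window $(0,2h]$ contains no change, so it bounds the denominator of $S_n$ from above. Theorem 2.1(i) then gives
$$S_n(k_i)\ge\{1+o_p(1)\}\frac{h\kappa_i^2}{2\sqrt d}-O_p(1).$$
Thus every $k_i$ exceeds the threshold with probability tending to one. On $\mathcal A_n$, exceedances near the same change are less than $2h$ apart, while those near different changes are more than $3h$ apart. Exactly one point is accepted for each change.

**Part (ii), localization.** On the event considered, $|\hat k_i-k_i|<h$. Hence $k^\circ$ takes one of at most three deterministic values, and we may fix it. The spacing condition places $k_i$ in $I$. It also places the sides of $w$, and the two stretches defining $\bar W$, in the segments adjacent to $k_i$.

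After rescaling, $W_t=\hat v^\top Y_t$ with $\hat v=(u+Gv)/|u+Gv|$. The mean of this projection drops at $k_i$ by $\Delta=-\hat v^\top\delta_i$. By (S.11), with probability tending to one,
$$\Delta\ge\frac{\kappa_i|v|}{C(1+|v|)},\qquad \Delta^{-2}\le C\Big(\frac1{\kappa_i^2}+\frac d{n\kappa_i^4}\Big)=o(n).$$

Passing to the truncated series changes each projected noise term by $O(n^{-3})$ and changes $\Delta$ by a factor $1+o(1)$, with probability tending to one. After truncation, $\hat v$ is independent of the rows used in Step 3, because they are at least $h/2$ away from $w$. We condition on $\hat v$.

Decompose $\hat v^\top X_t$ into its martingale differences with respect to $\omega_t,\omega_{t-1},\dots$. The difference at lag $j$ has $L^2$ norm $O(\rho^j)$. Doob's inequality therefore bounds the maximum of $L$ consecutive partial sums by $C\sqrt L$ in $L^2$. In particular, $\bar W$ differs from the midpoint of the two levels by $O_p(n^{-1/2})=o_p(\Delta)$.

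Consequently, outside an event of vanishing probability, $|\tilde k_i-k_i|=l\ge1$ forces a noise sum over $l$ times adjacent to $k_i$ to exceed $l\Delta/5$ in absolute value. Summing the maximal inequality over dyadic ranges of $l\ge L$ bounds the probability of this by $C/(L\Delta^2)$. ∎

### S.2.4 Proof of Proposition 3.1

Let $\theta_t=\delta\mathbf 1\{t\le k\}$ with $\delta\sim N(0,\kappa^2I/d)$. Then $|\delta|\in[\kappa/2,2\kappa]$ with probability tending to one. The coordinate series are independent Gaussian vectors with covariance $A_k=I+(\kappa^2/d)\mathbf 1_{[1,k]}^{\otimes2}\succeq I$. The Kullback–Leibler divergence between the laws for $k$ and $k'$ is at most
$$\frac d2\operatorname{tr}\{A_k^{-1}(A_k-A_{k'})A_{k'}^{-1}(A_k-A_{k'})\}\le\frac d2\|A_k-A_{k'}\|_F^2=\frac{\kappa^4|k^2-k'^2|}{2d}.$$
Taking $k=\lfloor n/2\rfloor$ and $k'=0$ proves (i), by Pinsker's inequality.

For (ii), take $k'=k+l$ with $l=\lceil\max\{\kappa^{-2},d/(n\kappa^4)\}\rceil=o(n)$. If the second term in the maximum is larger, the displayed divergence is at most $2$. Otherwise use a fixed $\delta$ of length $\kappa$, which gives divergence $l\kappa^2/2\le1$. By the Bretagnolle–Huber inequality, every estimator errs by at least $l/2$ with probability at least $e^{-2}/4>1/40$ under one of the two laws. ∎

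## S.3 Proofs of the Lemmas

### S.3.1 Proof of Lemma S.1

For a deterministic matrix $\Phi$ with rows $\phi_t^\top$ and at most $n$ columns,
$$\|X^\top\Phi\|\prec\sqrt d\,\|\Phi\|+\|\Phi\|_F.\tag{S.12}$$
To see this, split $\sum_tX_t\phi_t^\top$ into $m+1$ sums of independent terms, truncate $|X_t|$ at $n^\nu\sqrt d$, and apply fact (c). The variance parameter is at most $C(d\|\Phi\|^2+\|\Phi\|_F^2)$. This argument uses only centering, $m$-dependence and the moment bounds.

Taking $\Phi=I$ gives $\|\tilde X\|\prec a^{-1}$. Since $\|\mathcal B_tz\|\le|x_t||\langle e_t,z\rangle|+Ca|\langle x_t,z\rangle|$, both assertions about $\mathcal B_t$ follow from (S.4).

In the rest of this proof, $r,u,\lambda$ are arbitrary vectors. Fix $0<\nu<\eta/2$ and put $\Lambda=n^{2\nu}$. We show that the following hold on an overwhelming event.

- **(A)** $|\tilde X^\top r|\le\Lambda\|r\|$ for all $r$.
- **(B)** For each $u$, there is $r_u$ with $Q^\top r_u=0$, $\|r_u\|\le\Lambda|u|$ and $r_u^\top\tilde Xu\ge|u|^2$.
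- **(C)** $|r|\le\Lambda(b|\nabla r|+|\tilde X^\top r|)$ for all $r$.

*Proof of (A).* Apply (S.12) with $\Phi=(I+b^2K)^{-1/2}$. Here $\|\Phi\|\le1$ and $\|\Phi\|_F^2=\sum_t\|e_t\|^2\le Cd$.

*Proof of (B).* Place $q=\lceil dn^\nu\rceil$ unit vectors $\phi_i$ in the left side. Take each to be one period of a sine wave on an interval of length $\asymp n/q$, with supports more than $m$ apart.

The vectors $X^\top\phi_i$ are independent. They have covariance $I+O(m^2q/n)$ and squared length $O_\prec(d)$. After truncation, the second inequality in (c) gives $\sum_i(X^\top\phi_i)^{\otimes2}\succeq(q/4)I$ overwhelmingly.

For $u\ne0$, put $r_0=\sum_i(\phi_i^\top Xu)\phi_i$. Then
$$r_0^\top\tilde Xu=|r_0|^2/\sqrt d\ge|r_0||u|/2,\qquad \|r_0\|\le Cn^\nu|r_0|.$$
Take $r_u=2|u|r_0/|r_0|$.

*Proof of (C).* Partition the sides into $q\asymp dn^{-\nu}$ cells of length $\asymp bn^\nu$. Let the columns of $\Phi$ be their normalized indicators. We first show that the smallest singular value of $X^\top\Phi$ is overwhelmingly at least $\sqrt d/2$.

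Cut each cell into blocks of length $\asymp b$, and discard the last $m$ rows of each block. By (S.12), the discarded part has norm $O_\prec(a\sqrt d)$. The remainder is a sum $\sum_iZ_i$ of independent centered matrices, one for each block. Each $Z_i$ has one nonzero column, of squared length $O_\prec(dn^{-\nu})$.

The matrix $\sum_iZ_i^\top Z_i$ is diagonal. Its entries have mean $d\{1+o(1)\}$ and, by Rosenthal's inequality, fluctuations $O_\prec(dn^{-\nu/2})$.

The matrix $\sum_{i\ne l}Z_i^\top Z_l$ is four times the average of $Z_I^\top Z_{I^c}$ over all sets $I$ of blocks, where $Z_I=\sum_{i\in I}Z_i$. Condition on $Z_{I^c}$, and apply (S.12) to the $q$-dimensional series $Z_{I^c}^\top X_t/\|Z_{I^c}\|$ on the retained rows of $I$. This gives
$$\|Z_I^\top Z_{I^c}\|\prec\sqrt q\,\|Z_{I^c}\|\prec\sqrt{qd}\asymp dn^{-\nu/2}.$$
The singular value bound follows.

Let $P=\Phi\Phi^\top$, and let $K_1$ be $K$ with the edges between cells removed. Then $r-Pr=(K_1^+)^{1/2}K_1^{1/2}r$, with $|K_1^{1/2}r|\le|\nabla r|$. Also $\|K_1^+\|\le Cb^2n^{2\nu}$ and $\operatorname{tr}K_1^+\le Cqb^2n^{2\nu}$. By (S.12),
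$$|r-Pr|+|\tilde X^\top(r-Pr)|\prec n^\nu b|\nabla r|.$$
Combining this with $|Pr|\le2|\tilde X^\top Pr|$ proves (C).

*Conclusion.* Suppose that $z=(r,u,\lambda)$ has norm one and $\|\mathcal Lz\|=\zeta\le1$. Pairing $\mathcal Lz$ with $(r,-u,-\lambda)$ gives
$$b^2|\nabla r|^2+\iota|u|^2\le\zeta.$$
Also $|\tilde X^\top r-\iota u|\le\zeta$, so (C) gives $\|r\|\le C\Lambda\sqrt\zeta$. Pairing with $r_u$ gives $|u|\le2\Lambda\sqrt\zeta$. Pairing with $Q\lambda$ and using (A) gives $|\lambda|\le\zeta+\Lambda|u|$. Therefore $1\le C\Lambda^2\sqrt\zeta$, that is, $\|R\|\le C\Lambda^4$.

Without (A)–(C), we still have
$$|u|\le\sqrt{\zeta/\iota},\qquad |r|\le|Q^\top r|+N|\nabla r|\le\zeta+d\sqrt\zeta,\qquad |\lambda|\le\zeta+\|\tilde X\||u|.$$
So $R$ always exists, and $\|R\|\le Cn^{10}(1+\|\tilde X\|^2)$. As $\nu$ is arbitrary, $\|R\|\prec1$. Setting $O(m)$ rows to zero changes $\mathcal L$ by $O_\prec(a)$ and preserves the crude bound, so the same conclusion holds. ∎

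### S.3.2 Proof of Lemma S.2

Let $U$ be either $R$ or $ROR'$, where $O:\mathcal H'\to\mathcal H$ is deterministic and $\|O\|\prec1$. In the second case,
$$U^{(j)}-U=R^{(j)}\mathcal B_{N_j}U+U^{(j)}\mathcal B'_{N_j}R'.\tag{S.13}$$
When $U=R$, the last term and everything derived from it are absent.

**Step 1: concentration.** Fix deterministic unit vectors $g_1,g_2$. Let $\psi_j$ be the sum of $\psi_j(z)$ over the vectors
$$z=g_1,\quad Rg_1,\quad U^*g_1,\quad Ug_2,\quad R'g_2,$$
each taken with its own window and series. By (S.7) and (S.13), we have $\psi_j\prec a$ and $\sum_j\psi_j^2\prec1$, and each listed vector satisfies $\|z^{(j)}-z\|\prec\psi_j$. As in (S.8), its inner product with the corresponding $x_s$ or $x_s'$ is $O_\prec(\chi)$.

Up to $O_\prec(\psi_j^2)$, the quantity $\langle g_1,(U^{(j)}-U)g_2\rangle$ is a sum of $O(m)$ terms, primed or unprimed, of the form
$$\langle z_1,\mathcal B_sz_2\rangle\prec\chi\big(|\langle e_s,z_1\rangle|+|\langle e_s,z_2\rangle|\big).$$
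By (S.4), the sum of its squares over $j$ is $O_\prec(\chi^2)$. Inequality (S.1), applied to the independent pairs $(\omega_j,\omega_j^\beta)$, gives
$$\langle g_1,(U-\mathbb EU)g_2\rangle\prec\chi.\tag{S.14}$$

**Step 2: integration by parts.** Put $J=\sum_te_te_t'^*$, so that $\|J\|\le1$. For $A:\mathcal H'\to\mathcal H$, define
$$\mathcal S_\beta(A)=\frac{\operatorname{tr}(\Sigma_\beta A^{uu})}d\,J+\frac{\sum_t\langle e_t,Ae_t'\rangle}d\,\Sigma_\beta,$$
where $\Sigma_\beta$ acts between the $\mathbb R^d$ components. Write $\mathcal S$ for the case $w'=w$, $\beta=1$. We claim that
$$\big\|\mathbb E(\mathcal BU)+\mathcal S(\mathbb ER)\,\mathbb EU+\mathcal S_\beta(\mathbb EU)\,\mathbb ER'\big\|\prec\chi.\tag{S.15}$$

Since $\mathbb E(\mathcal B_tU^{(t)})=0$, we may insert (S.13) in $\sum_t\mathbb E\langle g_1,\mathcal B_tUg_2\rangle$. Replacing the rightmost factors by their versions with superscript $(t)$ costs $O_\prec(a\sum_t\psi_t^2)$. Thus
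$$\mathbb E\langle g_1,\mathcal BUg_2\rangle=-\sum_t\sum_{s\in N_t}\mathbb E\big\langle g_1,\big(\mathcal B_tR^{(t)}\mathcal B_sU^{(t)}+\mathcal B_tU^{(t)}\mathcal B_s'R'^{(t)}\big)g_2\big\rangle+O_\prec(a).$$
Terms with $|s-t|>m$ vanish, because $x_t$ is centered and independent of the other factors. For $|s-t|\le m$, the two rows are jointly independent of all quantities with superscript $(t)$.

We treat the second product; the first is handled identically. With $A=U^{(t)}$ and $z=R'^{(t)}g_2$,
$$\begin{aligned}\langle g_1,\mathcal B_tA\mathcal B_s'z\rangle={}&\langle g_1,e_t\rangle\langle x_t,Ax_s'\rangle\langle e_s',z\rangle+\langle g_1,x_t\rangle\langle e_t,Ae_s'\rangle\langle x_s',z\rangle\\&+\langle g_1,e_t\rangle\langle x_t,Ae_s'\rangle\langle x_s',z\rangle+\langle g_1,x_t\rangle\langle e_t,Ax_s'\rangle\langle e_s',z\rangle.\end{aligned}$$
By independence, the second line is $O_\prec\{ad^{-1}(|\langle g_1,e_t\rangle|+|\langle e_s',z\rangle|)\}$. Its total contribution is $O_\prec(a\sqrt n/d)=O_\prec(d^{-1/2})$.

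In the first line, average over the two rows. Then replace $A$ by $U$, replace $z$ by $R'g_2$, and finally replace $e_s'$ by $e_t'$. These replacements are controlled by $\|A-U\|\prec a$, by $\|z-R'g_2\|\prec\psi_t$, and by (S.4). For the first term, Cauchy–Schwarz bounds the total error by $O_\prec(a)$. For the second term, the error is $O_\prec(a^3/d)$ at each non-boundary time and $O_\prec(a^2/d)$ at each boundary time. This also totals $O_\prec(a)$.

Summing the covariances over $s$ now gives $\mathbb E\langle g_1,\mathcal S_\beta(U)R'g_2\rangle$. The two scalars in $\mathcal S_\beta(U)$ are bounded averages of matrix elements of $U$. By (S.14), they may be replaced by their expectations. This proves (S.15).

**Step 3: one resolvent.** Put
$$\gamma=d^{-1}\mathbb E\operatorname{tr}G,\qquad \alpha=\iota+d^{-1}\sum_t\mathbb E\langle e_t,Re_t\rangle.$$
Both are $O_\prec(1)$. The operator $\mathcal L_*=\mathcal L_0-\mathcal S(\mathbb ER)$ has quadratic form
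$$b^2|\nabla r|^2+\gamma|r|^2+2r^\top Q\lambda-\alpha|u|^2.$$
From $\mathcal LR=I$ and (S.15), we obtain $\mathcal L_*\mathbb ER=I+O_\prec(\chi)$.

The normalized trace of the $\mathbb R^d$ block gives $\alpha\gamma=1+O_\prec(\chi)$. Hence $1/\alpha$, $1/\gamma$ and $\|\mathcal L_*^{-1}\|$ are all $O_\prec(1)$, and $\mathbb ER=\mathcal L_*^{-1}+O_\prec(\chi)$. Substituting this in the definition of $\alpha$, and using the eigenvalues of $K$,
$$\alpha=\frac2d\sum_{j=1}^{\ell-1}\frac1{4b^2\sin^2(\pi j/2\ell)+\gamma}+O_\prec(\chi)=\frac b{\sqrt{\gamma(\gamma+4b^2)}}+O_\prec(\chi)=\frac1{2\sqrt\gamma}+O_\prec(\chi).$$
Thus $\gamma=4+O_\prec(\chi)$ and $\alpha=1/4+O_\prec(\chi)$. Together with (S.14), this proves (i).

**Step 4: two resolvents.** We first show that
$$16d^{-1}\operatorname{tr}(BB')=\Omega+O(d^{-1}+a^2).\tag{S.16}$$
On $\mathbb Z$, the operator $(b^2K+4)^{-1}$ has kernel
$$g_b(j)=\frac{z_b^{|j|}}{4\sqrt{1+b^2}},\qquad z_b=1-2/b+O(b^{-2}).$$
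Cutting the at most four edges at the ends of the sides is a perturbation of bounded rank. So $B$ differs from the restriction of this kernel to $w$ by a matrix of bounded rank and norm. Since $\sum_j|j|g_b(j)g_{b'}(j)=O(1)$,
$$\operatorname{tr}(BB')=|w\cap w'|\sum_jg_b(j)g_{b'}(j)+O(1)=\frac{|w\cap w'|\{1+O(a^2)\}}{16(b+b')}+O(1).$$
This is (S.16).

Now take $O=\sigma J+S$ with $\sigma\in\{0,1\}$, and write $\mathcal S_\beta(\mathbb EU)=qJ+p\Sigma_\beta$. The identity $\mathcal LU=OR'$, with (S.15) and Step 3, gives
$$\mathbb EU=M\{(\sigma+q)J+S+p\Sigma_\beta\}M'+O_\prec(\chi).\tag{S.17}$$
Substitute this in the definitions of $p$ and $q$. By (S.6) and (S.16), up to $O_\prec(\chi)$,
$$p=(\sigma+q)\Omega/16,\qquad q=16d^{-1}\operatorname{tr}(\Sigma_\beta S)+16p\varsigma_\beta.$$
Since $\Omega\varsigma_\beta\le1/2$, it follows that
$$\sigma+q=\frac{\sigma+16d^{-1}\operatorname{tr}(\Sigma_\beta S)}{1-\Omega\varsigma_\beta}+O_\prec(\chi).$$

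By (S.14) and (S.17),
$$\sigma r^\top r'+u^\top Su'=\langle f,Uf'\rangle=(\sigma+q)c^\top c'+O_\prec(\chi),$$
which proves (ii). For (iii), take $w'=w$, $\beta=1$, $\sigma=0$ and $S=I$. Then $q=32$ and $p=1$, up to $O_\prec(\chi)$. Evaluating (S.17) at $f$ and at $v$ gives the two claims. ∎

### S.3.3 Proof of Lemma S.3

Suppose that $\max_t|r_t|\prec\Psi$ for a deterministic $\Psi\ge n^{-1/2}$. By (S.4), this holds with $\Psi=a$. We show that it then holds with $n^{-1/2}+\chi\Psi$ in place of $\Psi$.

**Step 1: fluctuations.** Let $\zeta=\max_t|x_t^\top u|$, so that $\zeta\prec1$. We have $\psi_t(y)\prec\Psi+a\zeta$, and (S.8) gives $\zeta\prec d^{-1/2}+\Psi+a\zeta$. Finitely many iterations yield
$$x_t^\top u\prec d^{-1/2}+\Psi,\qquad \psi_t(y)\prec\Psi.\tag{S.18}$$

For a deterministic unit vector $g$, put $z=Rg$. The resolvent identity gives
$$\langle g,y^{(j)}-y\rangle=\sum_{s\in N_j}\big\{\langle e_s,z\rangle x_s^\top u+\langle x_s,z\rangle r_s\big\}+O_\prec\{\psi_j(z)\Psi\}.$$
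By (S.7) and (S.8),
$$\sum_s\langle x_s,z\rangle^2r_s^2\prec d^{-1}|r|^2+\Psi^2\sum_s\psi_s(z)^2\prec d^{-1}+\Psi^2.$$
The squares of the other terms satisfy the same bound, by (S.4), (S.7) and (S.18). Inequality (S.1) therefore gives, for every deterministic $g$,
$$\langle g,y-\mathbb Ey\rangle\prec(d^{-1/2}+\Psi)\|g\|.\tag{S.19}$$
In particular, with $\bar r=\mathbb Er$, we have $r_t-\bar r_t\prec n^{-1/2}+a\Psi$.

**Step 2: the mean.** Since $y=y^{(t)}-R^{(t)}\mathcal B_{N_t}y$,
$$x_t^\top u=x_t^\top u^{(t)}-\sum_{s\in N_t}\langle x_t,R^{(t)}e_s\rangle\,x_s^\top u+\sum_{s\in N_t}(x_t^\top G^{(t)}x_s)\,r_s.$$
The first term has mean zero. By independence, the second is $O_\prec(ad^{-1/2})=O_\prec(n^{-1/2})$. Hence
$$\mathbb E(x_t^\top u)=\sum_{s\in N_t}\gamma_{ts}\bar r_s+O_\prec(n^{-1/2}+a\Psi),\qquad \gamma_{ts}=\mathbb E(x_t^\top G^{(t)}x_s)\prec1.$$
As in Step 2 of Section S.3.2, $\gamma_{ts}=0$ for $|s-t|>m$. Because the long-run covariance is the identity,
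$$\sum_s\gamma_{ts}=d^{-1}\mathbb E\operatorname{tr}G^{(t)}=4+O_\prec(\chi).$$

Take expectations in (S.5), and note that $(Q\lambda)_t\prec n^{-1/2}$. This first gives $b^2(K\bar r)_t\prec\Psi$. Thus neighboring increments of $\bar r$ within a side differ by $O_\prec(\Psi/b^2)$. The average of any $\lceil b\rceil$ consecutive increments is $O_\prec(\Psi/b)$. Therefore
$$\max_t|(\nabla\bar r)_t|\prec\Psi/b.\tag{S.20}$$

Away from boundary times, we may now replace $\bar r_s$ by $\bar r_t$ in the sum above. We obtain
$$\{(b^2K+4)\bar r\}_t\prec n^{-1/2}+\chi\Psi+\Psi\,\mathbf 1\{t\text{ is a boundary time}\}.$$
By the maximum principle, $(b^2K+4)^{-1}$ has nonnegative entries and row sums $1/4$. Its entries are at most $\max_t\|e_t\|^2\le Ca^2$. Hence $\bar r_t\prec n^{-1/2}+\chi\Psi$. Together with Step 1, this gives the claimed improvement.

**Step 3: conclusion.** Since $\chi\le2n^{-\eta/2}$, finitely many improvements give $\Psi=n^{-1/2}$. The first three bounds of the lemma follow, using (S.18).

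If $t$ is not a boundary time and $s\in N_t$, then $\|e_s-e_t\|\prec a^2$. So (S.19) and (S.20) give $r_s-r_t\prec an^{-1/2}$.

Finally, set the last $m$ rows of each side to zero. By the resolvent identity and $\psi_t(y)\prec n^{-1/2}$, this changes $u$ by $O_\prec(n^{-1/2})$. The two sides are then independent and identically distributed, and exchanging them reverses the sign of $u$. Thus $|\mathbb Eu|\prec n^{-1/2}$ before the modification, and (S.19) gives $v^\top u\prec d^{-1/2}$. ∎
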